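\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\R}{{\mathbb R}}

\title{A short derivation of the sufficient statistic\\ for weakened independence models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakened independence model for a two-way table prescribes the vanishing of some adjacent $2\times2$ minors. Carlini and Rapallo described its sufficient statistic by means of row segments, column segments, free cells and one quadrant for each hole. We give a short, self-contained proof of their theorem. The relevant vector space is generated by quadrants alone, and the differences of neighboring quadrants account for the segments and the free cells. The proof also shows how holes must be defined, and that no hole can be left without its quadrant.
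\end{abstract}

\section{Introduction}\label{intro}

A positive two-way table of probabilities satisfies independence exactly when all its local odds ratios equal $1$. Imposing this condition on only a subset $\cB$ of the local odds ratios gives the \emph{weakened independence models} of Carlini and Rapallo \cite{CR}. Their main result, Theorem 3.17, lists generators for the orthogonal complement of the log-vectors of the minors in $\cB$. These generators supply the sufficient statistic and the parametrization on which inference is based. (We refer throughout to the arXiv version of \cite{CR}.)

The proof in \cite{CR} first establishes two rank formulae, each by induction on the number of minors. It then reaches $\cB$ by deleting minors one at a time, with one lemma for a minor surrounded on all four sides and another for the five remaining local configurations.

The same generators occur in Commutative Algebra, in the study of the polyomino ideals of Qureshi \cite{Q}. For polyominoes without holes, see \cite{HM} and \cite{QSS}; for a rectangle with one convex hole, see \cite{S}. These papers prove equalities of ideals, which are stronger than the statement considered here but concern special sets $\cB$. Mascia, Rinaldo and Romeo \cite{MRR} use segments and quadrants to attach a toric ideal to any polyomino, and they determine its quadratic part. A recent survey is \cite{NQ}. For arbitrary $\cB$, the only earlier proof we know is the one in \cite{CR}.

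In this paper we derive the theorem by writing every generator in terms of quadrants. No rank formula, deletion of minors or list of configurations is needed, and neither is any result of plane topology. The duality between quadrants and adjacent minors is not new. It is M\"obius inversion on a product of two chains \cite{R}, and it appears in the proof of Lemma 3.13 of \cite{CR}. Quadrants are also the interaction terms of two-way change-point models, see \cite{H} and \cite{OT}. Our contribution is to combine this duality with Lemma \ref{difflemma}, which treats segments and free cells as differences of quadrants.

One point in the statement needs care. We take one corner for each hole, in agreement with Remark 3.16 of \cite{CR}. Definition 3.15 of that paper, read literally, can give fewer corners, and the theorem then fails. We show that our statement coincides with the literal one whenever the latter is true.

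Section \ref{defs} fixes the notation. Section \ref{suff} contains the proof, followed by the extraction of a basis and the discussion of corners. In Section \ref{expo} we deduce the parametric form of the models, and Section \ref{final} collects some closing comments.

\section{Definitions}\label{defs}

Let $I,J\ge2$, and let $\cX=\{1,\dots,I\}\times\{1,\dots,J\}$ be the set of cells, drawn as points in the usual matrix layout. We write $e_{i,j}$ for the standard basis vectors of $\R^{\cX}$ and $\langle\cdot,\cdot\rangle$ for the standard scalar product.

By the \emph{square} $(i,j)$ we mean the unit square with vertices $(i,j)$, $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$. We use two sets of squares,
\[
\cC=\{1,\dots,I-1\}\times\{1,\dots,J-1\},\qquad
\cS=\{0,\dots,I\}\times\{0,\dots,J\}.
\]
As sets of indices, $\cC\subset\cX\subset\cS$. The squares in $\cS\setminus\cC$ form a \emph{frame} around the table. A square $(i,j)\in\cC$ is identified with the adjacent minor $p_{i,j}p_{i+1,j+1}-p_{i+1,j}p_{i,j+1}$, whose \emph{log-vector} is
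\[
z_{i,j}=e_{i,j}-e_{i+1,j}-e_{i,j+1}+e_{i+1,j+1}.
\]

\begin{definition}
For $\cB\subseteq\cC$, the \emph{weakened independence model} $V_\cB$ consists of the strictly positive probability tables at which all the minors in $\cB$ vanish. We denote by $Z_\cB$ the span of the vectors $z_t$, $t\in\cB$.
\end{definition}

Let $G_\cB$ be the graph on $\cX$ whose edges are the sides of the squares in $\cB$. Each vertex of a square lies on a horizontal and on a vertical side, so a cell meets either edges of both directions or no edge at all.

\begin{definition}
A \emph{free cell} is an isolated vertex of $G_\cB$. A \emph{maximal connected row component} (MCR) is the vertex set of a maximal horizontal path of $G_\cB$ with at least one edge. Vertical paths give the \emph{maximal connected column components} (MCCs). We denote by $W_\cB$ the span of the indicator vectors of the MCRs, the MCCs and the free cells.
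\end{definition}

Thus every row is partitioned into MCRs and free cells, and every column into MCCs and free cells.

Two squares are \emph{neighbors} if they share a side. This relation divides $\cS\setminus\cB$ into connected components, one of which contains the whole frame.

\begin{definition}\label{holedef}
A \emph{hole} is a component of $\cS\setminus\cB$ other than the one containing the frame. Its \emph{corner} is its lexicographically smallest element.
\end{definition}

As a cell, the corner is also the lexicographically smallest vertex of the hole. In a drawing of $G_\cB$, the holes are the bounded faces other than the squares of $\cB$.

\begin{definition}
For $(i,j)\in\cS$, the \emph{quadrant} $Q_{i,j}\in\R^{\cX}$ is the indicator vector of $\{(a,b)\in\cX : a\le i,\ b\le j\}$. In particular, $Q_{i,j}=0$ if $i=0$ or $j=0$.
\end{definition}

\section{Sufficient statistic}\label{suff}

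We express first $Z_\cB^\perp$ and then $W_\cB$ through the quadrants of the squares outside $\cB$.

\begin{lemma}\label{quadlemma}
The space $Z_\cB^\perp$ is generated by the quadrants $Q_s$ with $s\in\cS\setminus\cB$.
\end{lemma}

\begin{proof}
Write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a condition. For $(i,j)\in\cS$ and $(a,b)\in\cC$,
\begin{equation}\label{dual}
\begin{split}
\langle Q_{i,j},z_{a,b}\rangle
&=\bigl([a\le i]-[a+1\le i]\bigr)\bigl([b\le j]-[b+1\le j]\bigr)\\
&=[a=i]\,[b=j].
\end{split}
\end{equation}
Hence $Q_s\in Z_\cB^\perp$ for $s\notin\cB$. Conversely, since
$e_{i,j}=Q_{i,j}-Q_{i-1,j}-Q_{i,j-1}+Q_{i-1,j-1}$, every vector has the form $u=\sum_{s\in\cS}c_sQ_s$. If $u\in Z_\cB^\perp$, Eq.~\eqref{dual} gives $c_t=\langle u,z_t\rangle=0$ for all $t\in\cB$.
\end{proof}

\begin{lemma}\label{difflemma}
The space $W_\cB$ is generated by the differences $Q_s-Q_t$, where $s,t\in\cS\setminus\cB$ are neighbors.
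\end{lemma}

\begin{proof}
Fix a row $i$. For $0\le j\le J$, the vector $P_j=Q_{i,j}-Q_{i-1,j}$ is the indicator of the first $j$ cells of the row. The squares $(i,j)$ and $(i-1,j)$ are both outside $\cB$ exactly when their common side, from $(i,j)$ to $(i,j+1)$, is not an edge of $G_\cB$. Let $0=j_0<j_1<\dots<j_l=J$ be the values of $j$ for which this happens. Cutting the row at these places produces its MCRs and free cells, whose indicators are therefore
\[
P_{j_1}-P_{j_0},\ \dots,\ P_{j_l}-P_{j_{l-1}}.
\]
As $P_{j_0}=0$, these vectors have the same span as $P_{j_0},\dots,P_{j_l}$. Exchanging rows and columns gives the same conclusion for the neighbors $(i,j)$, $(i,j-1)$ and the MCCs and free cells of column $j$.
\end{proof}

The main theorem of \cite{CR} now follows.

\begin{thm}\label{main}
For every set $\cB$ of adjacent minors, the quadrants at the corners, together with the indicator vectors of the MCRs, the MCCs and the free cells, generate $Z_\cB^\perp$.
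\end{thm}

\begin{proof}
By the two lemmas, $W_\cB\subseteq Z_\cB^\perp$, and the quotient $Z_\cB^\perp/W_\cB$ is generated by the classes of the $Q_s$ with $s\in\cS\setminus\cB$. By Lemma \ref{difflemma}, the class of $Q_s$ is constant on each component of $\cS\setminus\cB$. On the component of the frame it is the class of $Q_{0,0}=0$. On a hole it is the class of the quadrant at the corner.
\end{proof}

\begin{remark}
The proof allows any square of a hole in place of its corner. The orientation of the quadrants is also immaterial. The horizontal and vertical lines through the center of a square $s$ cut the table into four parts, and two consecutive parts make up a union of full rows or of full columns. Hence the indicator of each part equals $\pm Q_s$ modulo $W_\cB$. This covers the lower right quadrant drawn in Figure 6 of \cite{CR}.
\end{remark}

The rest of the section complements the theorem and is not used in its proof. We first determine which generators are redundant.

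\begin{proposition}\label{basis}
No quadrant can be omitted from the generators in Theorem \ref{main}. Omitting one MCC from each connected component of $G_\cB$ that is not a free cell leaves a basis of $Z_\cB^\perp$.
\end{proposition}

\begin{proof}
For a hole $H$, put $z_H=\sum_{t\in H}z_t$. Eq.~\eqref{dual} gives $\langle Q_s,z_H\rangle=[s\in H]$. Two neighbors outside $\cB$ are both in $H$ or both outside $H$, so $z_H$ is orthogonal to $W_\cB$ by Lemma \ref{difflemma}. Thus the quadrant of $H$ is the only generator not orthogonal to $z_H$. It occurs in no linear relation among the generators, and it cannot be omitted.

Evaluation at a free cell now shows that its indicator occurs in no relation either. Every relation therefore equates a combination of MCRs with a combination of MCCs. Their common value is constant along horizontal and vertical edges, hence on each component of $G_\cB$. So the relations are generated by one identity for each component that is not a free cell: the sum of its MCRs equals the sum of its MCCs. The second claim follows.
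\end{proof}

In particular, with $r$ MCRs, $c$ MCCs, $f$ free cells and $k$ other components of $G_\cB$, we obtain $\dim W_\cB=r+c+f-k$. This is Theorem 3.12 of \cite{CR}, which is there an ingredient of the proof.

We turn to the definition of corners. Definition 3.15 of \cite{CR} takes the lexicographically smallest cell in each component of the graph formed by the squares of $\cC\setminus\cB$, provided that the component does not touch the border of the table. Read literally, this joins two squares even when they share only a vertex.

\begin{example}\label{diagex}
Let $I=J=4$ and $\cB=\cC\setminus\{(1,1),(2,2)\}$, as in Figure \ref{diagfig}. The two omitted squares share a vertex and one of them touches the border, so the literal reading gives no corner. The only free cell is $(1,1)$, and the MCRs and MCCs are the rows and columns with this cell removed. All their indicators are orthogonal to $z_{2,2}$. They cannot generate $Z_\cB^\perp$, because $Q_{2,2}\in Z_\cB^\perp$ and $\langle Q_{2,2},z_{2,2}\rangle=1$. Under Definition \ref{holedef}, the square $(2,2)$ is a hole and provides the missing generator.
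\end{example}

\begin{figure}[ht]
\begin{center}
\begin{picture}(110,112)(0,0)
\multiput(10,10)(30,0){4}{\circle*{4}}
\multiput(10,40)(30,0){4}{\circle*{4}}
\multiput(10,70)(30,0){4}{\circle*{4}}
\multiput(10,100)(30,0){4}{\circle*{4}}
\multiput(10,10)(0,30){3}{\line(1,0){90}}
\put(40,100){\line(1,0){60}}
\multiput(40,10)(30,0){3}{\line(0,1){90}}
\put(10,10){\line(0,1){60}}
\put(56,54){\makebox(0,0){$H$}}
\put(3,63){\dashbox{2}(44,44){}}
\end{picture}
\end{center}
\caption{The graph $G_\cB$ of Example \ref{diagex}, with its hole $H$. The cells of $Q_{2,2}$ are inside the dashed box.}\label{diagfig}
\end{figure}

\begin{remark}\label{literal}
In general, a component in the literal sense that avoids the border is a union of holes, and its smallest cell is the corner of one of them. The literal list of generators is therefore contained in ours. By Proposition \ref{basis}, it generates $Z_\cB^\perp$ if and only if the two lists coincide. Hence Theorem \ref{main} contains every true instance of the literal statement and corrects the others.
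\end{remark}

\section{Exponential models}\label{expo}

The statistical consequences need only logarithms. Let $A_\cB$ be the $0$--$1$ matrix whose columns are the generators in Theorem \ref{main}.

\begin{proposition}
A positive probability table $p$ belongs to $V_\cB$ if and only if $\log p=A_\cB\theta$ for some real vector $\theta$. For a multinomial table of counts $h$, the statistic $A_\cB^th$ is sufficient.
\end{proposition}

\begin{proof}
The minor $s$ vanishes at $p$ if and only if $\langle\log p,z_s\rangle=0$. So $p\in V_\cB$ means $\log p\in Z_\cB^\perp$, and this is the column space of $A_\cB$ by Theorem \ref{main}. Up to a factor depending only on $h$, the likelihood is $\exp\langle h,\log p\rangle=\exp\langle A_\cB^th,\theta\rangle$, which gives sufficiency.
\end{proof}

Setting $\zeta=\exp\theta$ componentwise yields the monomial parametrization $p=\zeta^{A_\cB}$ of \cite{CR}.

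\begin{remark}
The parameter $\zeta_H$ of the quadrant of a hole $H$ is identifiable. Taking the scalar product of $\log p=A_\cB\theta$ with $z_H$ gives
\[
\zeta_H=\prod_{(i,j)\in H}\frac{p_{i,j}\,p_{i+1,j+1}}{p_{i+1,j}\,p_{i,j+1}},
\]
the product of the local odds ratios over the hole.
\end{remark}

\section{Final remarks}\label{final}

The proof of Theorem \ref{main} involves neither division nor dimension. It is therefore valid as written with coefficients in any commutative ring. In particular, every integer vector of $Z_\cB^\perp$ is an integer combination of the columns of $A_\cB$. The argument says nothing about keeping the entries of a table non-negative, so it does not describe the Markov bases of these models. That problem is closely tied to the questions on polyomino ideals discussed in \cite{MRR} and \cite{NQ}.

\end{document}
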